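# Tight Cost Bounds for Every Workload in Power Management with Stored Energy and Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center can lower its electricity bill by storing energy and by postponing work. We determine how much it must lose by not knowing future prices, for each individual workload trace and up to a universal constant factor. The controller has a lossless battery of capacity $K$ without rate limits and must serve all work within $\delta$ slots. It is compared with a clairvoyant that has capacity $k\le K$ and deadline $d\le\delta$. Tariffs are arbitrary convex functions with marginal prices normalized to $[0,1]$, and the grid limit is at least twice the peak workload.

The answer is a quantity $\Gamma$ computed from the trace by a simple recursion. One online algorithm, which is given $(k,d)$ but no forecasts or statistics, has excess cost at most $19\Gamma$ on every trace. No algorithm can guarantee less than $\Gamma/384$, even if it knows the trace in advance. Without batteries, the optimal gap per slot is of order $d/\delta$ for a constant workload and $\sqrt{d/\delta}$ for the worst one. Heavy-tailed renewal workloads give every exponent of $\delta$ in between. For job-specific deadlines and rate-limited batteries, we prove a worst-case bound that does not depend on the number of deadline classes.

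## I. Introduction

A data center has two ways to move its electricity purchases toward cheap slots. It can charge the battery of its uninterruptible power supply, and it can defer work that tolerates delay. Urgaonkar, Urgaonkar, Neely and Sivasubramaniam [1] designed a Lyapunov algorithm that uses both. For i.i.d. inputs it comes within $O(1/V)$ of the optimal time-average cost, with a battery and a worst-case delay of order $V$.

Real workloads and prices are not i.i.d., and without that assumption the two resources behave differently. Battery capacity is always available. The freedom to postpone lasts only while work keeps arriving: after a lull of $\delta$ slots, every deferred job must have been served, whatever the price. The value of a deadline therefore depends on the workload. We ask how close an online controller can come to a clairvoyant on a *given* workload, and whether one controller can achieve this on all workloads at once.

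We answer both questions, up to a constant factor, for an ideal battery, a common deadline, and convex tariffs with bounded marginal prices (Sec. III). The clairvoyant has battery $k\le K$ and deadline $d\le\delta$. Theorem 1 identifies the minimax excess cost of every trace and gives an online algorithm that attains it. Advance knowledge of the workload thus improves the guarantee by at most a constant factor.

Evaluating the answer gives the following orders for the optimal gap per slot. Here $W_{max}$ is the peak workload and $\beta=k+dW_{max}$.

| Workload | Conditions | Gap per slot |
|---|---|---|
| Constant rate $\lambda$ | $k+\lambda d\ge\lambda$ | $\lambda(k+\lambda d)/(K+\lambda\delta)$ |
| Worst case | $\beta\ge W_{max}$ | $\beta W_{max}/(K+\sqrt{\beta W_{max}\delta})$ |
| Renewal, tail index $\alpha\in(1,2)$ | $K=k=0,\ d=1$ | $\delta^{-\alpha/2}$ |

A deadline $\delta$ is worth a battery of size $\lambda\delta$ under steady arrivals, but only one of size $\sqrt{\beta W_{max}\delta}$ in general. In particular, no algorithm extends the familiar $O(1/\delta)$ cost-delay tradeoff to all workloads.

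Our algorithm changes the Lyapunov rule in two ways. The parameter $V$ grows with the traffic and is cut back when flexibility expires. Also, the target backlog follows the midrange of recent shadow prices, so that the controller profits from price swings whether they are fast or slow.

## II. Related Work

The closest results are those of [1] and of Neely, Saber Tehrani and Dimakis [2]. Both bound delay with an $\epsilon$-persistent queue. Its cost analysis needs $\epsilon$ to be at most the mean service rate of the comparison policy, so $\epsilon$ encodes information about the workload. The sample-path theorem in [2] allows arbitrary inputs, but its benchmark must supply $\epsilon$ per slot over every frame, even when no work arrives. Our benchmark has no such requirement. Qin et al. [3] extend the Lyapunov approach to more general storage devices.

Competitive ratios for storage under arbitrary prices are studied in [4], [5], and for deferral in [6]. These take the worst case over all workloads. Recent work gives nearly tight regret bounds for trading under known i.i.d. prices [7], and tight bounds against a class of linear storage policies [8]. To our knowledge, no earlier result matches upper and lower bounds trace by trace.

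We borrow several ideas. Comparing with a weaker clairvoyant is resource augmentation [9]. The growth rule for $V$ is the AdaGrad rule [10], [11], to which we add a cap. The potential in Lemma 2 is of the kind used in pathwise proofs of Doob's inequality [12]. Lemma 3 treats the choice of $V$ as a problem with switching costs, in the spirit of [13].

## III. Basic Model

Time is slotted, with $t=1,\dots,T$. We write $x^+=\max[x,0]$.

### A. Workload Model

An arbitrary amount of work $W(t)\in[0,W_{max}]$, measured in energy, arrives in slot $t$. It is divisible and must be served by slot $t+\delta$, where $\delta\ge0$ is an integer. We set $W(t)=0$ outside $\{1,\dots,T\}$ and $A(t)=\sum_{\tau\le t}W(\tau)$.

### B. Battery Model

The battery has usable capacity $K\ge0$ and starts full. It has no losses, rate limits or operating costs. The grid draw satisfies $0\le P(t)\le P_{peak}$, where $2W_{max}\le P_{peak}<\infty$. All energy drawn is used or stored.

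Let $X(t)=\sum_{\tau\le t}P(\tau)$. The *deficit* $Q(t)=A(t)-X(t)$ is the unfinished work plus the empty room in the battery. It obeys

$$Q(t)=Q(t-1)+W(t)-P(t),\qquad Q(0)=0.$$

A sequence of draws is feasible exactly when

$$0\le Q(t)\le F(t):=K+A(t)-A(t-\delta)\quad\text{for all }t\le T. \tag{1}$$

Necessity is clear. For sufficiency, serve work in arrival order with cumulative service $\max[X(t),A(t-\delta)]$. The empty room is then $(A(t-\delta)-X(t))^+\le K$.

### C. Cost Model

Drawing $P$ in slot $t$ costs $c_t(P)$, where $c_t$ is convex with all slopes in a known interval $[C_{min},\chi]$. The tariffs are otherwise arbitrary. Background load that is served directly from the grid can be included in $c_t$. The controller sees $W(t)$ and $c_t$ before choosing $P(t)$.

In a settlement slot $T+1$, the remaining deficit is bought at an arbitrary unit price in $[C_{min},\chi]$, with no limit on the draw. Every policy then buys the same total $A(T)$. We may therefore normalize the price interval to $[0,1]$. All gaps below are in units of $\chi-C_{min}$.

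## IV. Control Objective

Fix $0\le k\le K$ and an integer $0\le d\le\delta$. Let $\phi^*$ be the least total cost of a clairvoyant with battery $k$ and deadline $d$. By (1), its cumulative purchases $X^*$ and deficit $Q^*$ satisfy

$$X^*(t)\ge L(t):=(A(t-d)-k)^+,\qquad 0\le Q^*(t)\le F^*(t):=A(t)-L(t).$$

Note that $F^*(t)\le F(t)$. For a fixed trace $W$, we consider

$$\textbf{P1}:\qquad \mathrm{Gap}(W)=\inf_{\text{algorithms}}\ \sup_{\text{tariffs}}\ \big(\mathbb E\{\text{cost}\}-\phi^*\big).$$

The infimum is over feasible, possibly randomized algorithms that see the tariffs online. They may know all of $W$ in advance.

To describe the value of **P1**, we divide time into frames. Let $t_0=0$ and

$$t_i=\min\{t>t_{i-1}:\ L(t)\ge A(t_{i-1})\ \text{ or }\ t=T+1\},$$

stopping at $t_n=T+1$. Frame $i$ is $\{t_{i-1},\dots,t_i-1\}$. A frame ends when the clairvoyant must have paid for all work that had arrived at its start.

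Let $b_i$ be the maximum of $F^*$ on frame $i$, and let $\underline F_i$ be the minimum of $F$ on it. We have $t_1=1$ and $b_1=0$. Since $L(t_i-1)\le A(t_{i-1})$,

$$A(t_i-1)-A(t_{i-1})\le b_i. \tag{2}$$

Put $f_i(v)=\sqrt{v^2+b_i^2}-v$ and define

$$V_1=0,\qquad V_{i+1}=\min\Big[\underline F_{i+1},\sqrt{V_i^2+b_i^2}\Big],\qquad \Gamma=\sum_{i=1}^n f_i(V_i). \tag{3}$$

For $b_i>0$, we will use the elementary bounds

$$\frac{b_i^2}{2v+b_i}\le f_i(v)\le\min\Big[b_i,\frac{b_i^2}{2v}\Big]. \tag{4}$$

## V. Optimal Control Algorithm

The algorithm keeps a parameter $V(t)$ and a shadow price $p(t)\in[0,1]$, with $V(0)=p(0)=0$. Let $M(t)$ and $m(t)$ be the largest and smallest shadow prices in the current frame up to slot $t$. Slot $t\le T$ begins with one of two updates.

- If $t=t_i$ starts a new frame, set
$$V(t)=\min\Big[F(t),\sqrt{V(t-1)^2+b_i^2}\Big],\qquad H_t(p)=p.$$
- Otherwise, set
$$V(t)=\min[F(t),V(t-1)],\qquad H_t(p)=\tfrac12\big(\max[M(t-1),p]+\min[m(t-1),p]\big).$$

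These updates use only the past and present. By induction, $V(t_i-1)=V_i$.

Let $G_t$ be the set of pairs $(p,P)\in[0,1]\times[0,P_{peak}]$ for which $P$ minimizes $c_t(P')-pP'$ over $P'\in[0,P_{peak}]$. The algorithm takes $(p(t),P(t))$ to be a solution of the following problem.

**P2**: Find $(p,P)\in G_t$ such that $Q=Q(t-1)+W(t)-P$ lies in $[0,F(t)]$ and

$$Q\le V(t)H_t(p)\ \text{ if }p<1,\qquad Q\ge V(t)H_t(p)\ \text{ if }p>0. \tag{5}$$

Unless the shadow price is $0$ or $1$, the deficit thus equals $V(t)$ times the midrange of the shadow prices in the frame.

### A. Solving P2

**Lemma 1.** If $0\le Q(t-1)\le F(t-1)$, then **P2** has a solution.

*Proof.* The set $G_t$ is compact and its section at each $p\in[0,1]$ is a nonempty interval, so it is connected. It contains $(0,0)$ and $(1,P_{peak})$. Let $z=Q(t-1)+W(t)$, and note that $0\le V(t)H_t(p)\le F(t)$.

If $z\le V(t)H_t(0)$, take $(0,0)$.

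If $z-P_{peak}\ge V(t)H_t(1)$, take $(1,P_{peak})$. This is feasible because $z\le F(t-1)+W(t)=F(t)+W(t-\delta)$.

Otherwise the continuous function $P+V(t)H_t(p)-z$ changes sign on $G_t$, and any zero is a solution. ∎

The set $G_t$ is a monotone curve and this function increases along it. A solution can therefore be found by bisection.

### B. Performance Theorem

**Theorem 1 (Algorithm Performance).** In the model of Sec. III, the following hold for every trace $W$ and all $k\le K$, $d\le\delta$.

1. All decisions of the algorithm are feasible.
2. For every tariff sequence, its cost is at most $\phi^*+19\Gamma$.
3. There is a distribution on linear tariffs under which every online algorithm has expected cost at least $\mathbb E\{\phi^*\}+\Gamma/384$. This holds even for randomized algorithms that know $W$ and the distribution.

Consequently, $\Gamma/384\le\mathrm{Gap}(W)\le19\Gamma$.

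### C. Proof of Theorem 1

Part 1 follows from Lemma 1 and (1). For part 2, let $p(T+1)$ be the settlement price and write $\Delta p(t)=p(t+1)-p(t)$. Let $\rho_i\in[0,1]$ be the maximum minus the minimum of $p$ on $\{t_{i-1},\dots,t_i\}$.

**Lemma 2.** For every tariff sequence,

$$\sum_{t=0}^TQ(t)\Delta p(t)\le\frac34\Gamma-\frac18\sum_{i=1}^nV_i\rho_i^2.$$

*Proof.* Let $H(t)=(M(t)+m(t))/2$. If $Q(t)>V(t)H(t)$, then (5) gives $p(t)=1$, so $\Delta p(t)\le0$. If $Q(t)<V(t)H(t)$, then $p(t)=0$, so $\Delta p(t)\ge0$. In every case,

$$Q(t)\Delta p(t)\le V(t)H(t)\Delta p(t).$$

Define

$$\Psi(M,m,p)=\frac{1-p^2}{2}+\frac{(M-p)^2+(p-m)^2}{4}.$$

Let $\Psi(t)$ be its value at $(M(t),m(t),p(t))$, where $M(T+1)=m(T+1)=p(T+1)$. Then $0\le\Psi(t)\le3/4$.

We pass from $t$ to $t+1$ in three steps.

- The function $\Psi$ is affine in $p$ with slope $-(M+m)/2$. Changing the price therefore subtracts $H(t)\Delta p(t)$.
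- Extending $M$ and $m$ to include the new price cannot increase either square.
- If $t+1=t_i$, resetting $M$ and $m$ to the new price subtracts at least $\rho_i^2/8$.

Hence

$$H(t)\Delta p(t)\le\Psi(t)-\Psi(t+1)-\tfrac18\sum_i\rho_i^2\,\mathbf 1\{t+1=t_i\}.$$

Multiply by $V(t)$ and sum by parts. Since $V(0)=0$, the terms in $\Psi$ contribute at most $\frac34\sum_{t=1}^T(V(t)-V(t-1))^+$. The parameter increases only at the times $t_i$, and then by at most $f_i(V_i)$. ∎

*Proof of part 2.* Let $P^*$ be an optimal clairvoyant schedule. By the definition of $G_t$,

$$c_t(P(t))-c_t(P^*(t))\le p(t)(P(t)-P^*(t)),$$

and this also holds at settlement. Both deficits vanish at times $0$ and $T+1$. Summation by parts gives

$$\text{cost}-\phi^*\le\sum_{t=0}^T\big(Q(t)-Q^*(t)\big)\Delta p(t). \tag{6}$$

Write $Q^*(t)=\int\mathbf 1\{X^*(t)<u\le A(t)\}\,du$. For fixed $u$, the slots of frame $i$ in which the indicator equals one are consecutive. The sum of $-\Delta p(t)$ over them telescopes and is at most $\rho_i$.

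Only values $u\in(L(t_{i-1}),A(t_i-1)]$ contribute. By (2), this interval has length at most $2b_i$. Frame $i$ therefore contributes at most $2b_i\rho_i$ to $-\sum_tQ^*(t)\Delta p(t)$. With Lemma 2,

$$\text{cost}-\phi^*\le\frac34\Gamma+\sum_i\Big(2b_i\rho_i-\frac{V_i\rho_i^2}{8}\Big).$$

Terms with $b_i=0$ are nonpositive. By (4), every other term is at most

$$\min\Big[2b_i,\frac{8b_i^2}{V_i}\Big]\le\frac{18b_i^2}{2V_i+b_i}\le18f_i(V_i).\qquad∎$$

For part 3, we need a dual description of $\Gamma$.

**Lemma 3.**

1. For all $v_i\in[0,\underline F_i]$, with $v_0=0$,
$$\Gamma\le\sum_{i=1}^n\big[f_i(v_i)+(v_i-v_{i-1})^+\big].$$
2. There are $\sigma_i,u_i\in[0,1]$, with $u_{n+1}=0$, such that
$$\sum_{i=1}^n(\sigma_ib_i-\underline F_ir_i)\ge\Gamma,\qquad\text{where }r_i=(\sigma_i^2/2+u_{i+1}-u_i)^+.$$

*Proof.* See Appendix A.

We will use $\sigma_i$ as the size of a random price shock in frame $i$. Shocks benefit only the clairvoyant. To keep the price bounded we also need a restoring drift, of strength $r_i$, which an online algorithm can exploit. We apply that drift when the algorithm has the least flexibility.

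*Proof of part 3.* Since $b_1=0$, one parity class in $\{2,\dots,n\}$ carries at least half of $\sum_i\sigma_ib_i$. Call its frames *active*. In each frame, choose slots $x_i$ and $y_i$ with $F^*(x_i)=b_i$ and $F(y_i)=\underline F_i$. Let $\zeta_i$ be independent uniform signs.

*The prices.* The unit price in slot $t\le T+1$ is $\frac12+\xi(t)$, where $\xi(0)=0$ and

$$\xi(t+1)=(1-a(t))\xi(t)+s(t).$$

Here $a(y_i)=r_i/128$ for every frame, and

$$s(x_i)=\frac{\sigma_i\zeta_i}{64}\,\mathbf 1\{|\xi(x_i)|\le0.45\}$$

for every active frame. All other values of $a$ and $s$ are zero. Since $r_i\le3/2$, induction gives $|\xi(t)|\le0.45+1/64<1/2$. The prices are thus admissible.

We claim that

$$\mathbb E\{\xi(t_{i-1})^2\}\le\frac1{16}+\frac{1-u_i}{2048}.$$

This holds for $i=1$. Each shock has conditional mean zero. Whatever the order of $x_i$ and $y_i$, the claim for $i$ therefore gives

$$\mathbb E\{\xi(t_i)^2\}\le\Big(1-\frac{r_i}{128}\Big)\Big(\frac1{16}+\frac{1-u_i}{2048}\Big)+\frac{\sigma_i^2}{4096}\le\frac1{16}+\frac{1-u_i-r_i+\sigma_i^2/2}{2048}.$$

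The definition of $r_i$ yields the claim for $i+1$. Within a frame, the second moment exceeds its initial value by at most $1/4096$, so it is always below $1/15$. By the Cauchy–Schwarz and Chebyshev inequalities,

$$\mathbb E\{|\xi(t)|\}\le\tfrac13,\qquad \Pr[|\xi(t)|\le0.45]\ge\tfrac23. \tag{7}$$

*A clairvoyant schedule.* Consider two rules. The *late* rule draws $(L(t)-X^*(t-1))^+$. The *early* rule draws $\min[P_{peak},Q^*(t-1)+W(t)]$. Both preserve feasibility, because $L$ rises by at most $W_{max}$ per slot.

For active $i$, use the late rule in slots $t_{i-2}+1,\dots,\min[t_i,T]$ if $\zeta_i=-1$, and the early rule if $\zeta_i=1$. These ranges are disjoint. Use the late rule in all other slots.

Recall that $L(t_{i-1})\ge A(t_{i-2})$. The late rule therefore gives $X^*=L$ throughout frame $i$. The same inequality gives

$$Q^*(t_{i-2})\le L(t_{i-1})-L(t_{i-2})\le W_{max}(t_{i-1}-t_{i-2}).$$

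Since $P_{peak}\ge2W_{max}$, the early rule satisfies $Q^*(t)\le(Q^*(t-1)-W_{max})^+$. It therefore gives $Q^*=0$ throughout frame $i$. In both cases,

$$Q^*(x_i)=b_i\,\mathbf 1\{\zeta_i=-1\}.$$

*The comparison.* Let $Q$ be the deficit of any online algorithm. The prices are linear, so as in (6) its cost minus that of our schedule equals

$$\sum_{t=0}^T\big(Q(t)-Q^*(t)\big)\big(s(t)-a(t)\xi(t)\big).$$

The sign $\zeta_i$ is independent of the pair $(Q(x_i),\xi(x_i))$. Thus $\mathbb E\{Q(x_i)s(x_i)\}=0$, and (7) gives

$$\mathbb E\{-Q^*(x_i)s(x_i)\}\ge\frac{\sigma_ib_i}{64}\cdot\frac12\cdot\frac23=\frac{\sigma_ib_i}{192}$$

for active $i$. At time $y_i$ both deficits lie in $[0,\underline F_i]$. By (7), the drift term there has expectation at least $-\underline F_ir_i/384$.

The expected cost difference is therefore at least $\sum_i(\sigma_ib_i-\underline F_ir_i)/384\ge\Gamma/384$. Our schedule costs at least $\phi^*$, which completes the proof. ∎

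## VI. Extensions to Basic Model

We now give each job $j$ its own deadline $\delta_j\in\{0,\dots,\delta_{max}\}$, revealed on arrival. This includes the mixture of delay-tolerant and delay-intolerant work in [1]. The battery may serve any job and has charge and discharge limits $R_{max}$ and $D_{max}$. The total arrival in a slot is at most $W_{max}$, and the rest of Sec. III is unchanged.

The clairvoyant has capacity $k\le K$ and the same rate limits. It must serve job $j$ within $\lfloor\delta_j/\theta\rfloor$ slots, for a given integer $\theta\ge16$.

### A. Deadline-Indexed Queues

Running a separate controller for each deadline class would give a bound that grows with the number of classes. Instead, we keep one queue for each slot $h$ and empty it in slot $h$. A job that arrives in slot $r$ is divided equally among the queues

$$h\in\{r+\lceil\delta_j/2\rceil,\dots,r+\delta_j\}.$$

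### B. Optimal Control Algorithm

Let $V=4W_{max}/\sqrt\theta$. In slot $t$, let $z_h$ be the content of queue $h$ after arrivals, and let $z_0$ be the empty room in the battery. For $\pi\in[0,1]$, define the services

$$x_t(\pi)=z_t,\qquad x_h(\pi)=(z_h-V\pi)^+\quad(h>t).$$

Let the net charge $x_0(\pi)$ be the point of $[-D_{max},R_{max}]$ closest to $z_0-K\pi$. The algorithm finds and implements a pair $(\pi,P)\in G_t$ with

$$P=x_0(\pi)+\sum_{h\ge t}x_h(\pi). \tag{8}$$

### C. Performance Theorem

**Theorem 2 (Algorithm Performance).** In the extended model, this algorithm is well defined and feasible. For all jobs and tariffs, its cost exceeds that of the clairvoyant by at most

$$\Big(\frac4{\sqrt\theta}+\frac kK\Big)W_{max}T+\frac{2W_{max}\delta_{max}}{\sqrt\theta}+\frac K2,$$

where $k/K=0$ if $k=0$.

Suppose also that the rate limits do not bind, and that $k=0$ or $k\ge W_{max}$. Then, for large enough $\delta_{max}$, no online algorithm improves the coefficient of $T$ by more than a universal factor.

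*Proof.* See Appendix B.

## VII. Evaluation on Workload Classes

We return to the basic model. For an infinite trace, let $\mathrm{Gap}_T$ be the value of **P1** on its first $T$ slots.

**Corollary 1.**

1. If $W(t)\equiv\lambda>0$ and $k+\lambda d\ge\lambda$, then
$$\limsup_{T\to\infty}\frac{\mathrm{Gap}_T}{T}=\Theta\Big(\frac{\lambda(k+\lambda d)}{K+\lambda\delta}\Big).$$
2. If $\beta=k+dW_{max}\ge W_{max}$, then
$$\sup_W\ \limsup_{T\to\infty}\frac{\mathrm{Gap}_T}{T}=\Theta\Big(\frac{\beta W_{max}}{K+\sqrt{\beta W_{max}\delta}}\Big).$$
3. Let $K=k=0$ and $d=1$. Suppose unit jobs arrive with i.i.d. positive integer interarrival times $I$, where $\Pr[I>x]=\Theta(x^{-\alpha})$ and $1<\alpha<2$. Then, as $\delta\to\infty$,
$$\limsup_{T\to\infty}\frac{\mathbb E\{\mathrm{Gap}_T\}}{T}=\Theta(\delta^{-\alpha/2}).$$

The constants are universal in parts 1 and 2, and depend on the law of $I$ in part 3.

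*Proof.* See Appendix C.

As always in **P1**, the worst prices may depend on the trace. Part 1 also shows why the clairvoyant must be given less flexibility: with $k=K$ and $d=\delta$, the gap per slot is $\Theta(\lambda)$ however large these resources are.

Our method also applies to i.i.d. inputs, the setting of [1]. There it needs no parameter $\epsilon$, and the contributions of the battery and the deadline add.

**Corollary 2.** Suppose the pairs $(W(t),c_t)$ are i.i.d. on a finite set, with unknown mean workload $\lambda>0$. Run the algorithm of Sec. V with $t_i=i$ and $b_i=P_{peak}$. Its time-average expected cost is within $O(P_{peak}^2/(K+\lambda\delta))$ of that of a clairvoyant with any finite battery and deadline.

*Proof.* See Appendix D.

## VIII. Conclusions and Future Work

For an ideal battery, a common deadline and convex tariffs with bounded marginal prices, recursion (3) determines the cost of unknown prices on every workload up to a constant factor. A single online algorithm attains it.

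Several questions remain. The constants $19$ and $1/384$ are far apart. The algorithm is tuned to one benchmark $(k,d)$, and we do not know the cost of competing with all benchmarks at once. With mixed deadlines or rate limits we have only a worst-case bound. Conversion losses, nonconvex tariffs and the fixed charging costs of [1] are not treated here.

## Appendix A: Proof of Lemma 3

Let $E_i=(v_i-V_i)^+$ for $i\le n$, and set $E_{n+1}=v_{n+1}=0$. For $i<n$, the constraint $v_{i+1}\le\underline F_{i+1}$ gives $E_{i+1}=(v_{i+1}-V_i-f_i(V_i))^+$. This identity also holds for $i=n$. Hence

$$f_i(V_i)+E_{i+1}\le(v_{i+1}-v_i)^++\max[f_i(V_i),\,v_i-V_i].$$

The function $f_i$ is nonnegative, nonincreasing and 1-Lipschitz. The maximum is therefore at most $f_i(v_i)+E_i$. Summing over $i$ and using $E_1=v_1$ proves part 1.

For $b_i>0$, taking $\sigma=b_i/\sqrt{v^2+b_i^2}$ gives

$$f_i(v)=\sigma b_i-(1-\sqrt{1-\sigma^2})v\le\sigma b_i-\sigma^2v/2.$$

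For $b_i=0$, the same holds with $\sigma=0$. By part 1,

$$\Gamma\le\min_v\ \max_{\sigma,u\in[0,1]^n}\ \sum_i\big[\sigma_ib_i-\sigma_i^2v_i/2+u_i(v_i-v_{i-1})\big].$$

The sum is continuous, linear in $v$ and concave in $(\sigma,u)$, and both domains are compact and convex. The minimax theorem lets us exchange the minimum and the maximum. The coefficient of $v_i$ is $-(\sigma_i^2/2+u_{i+1}-u_i)$, so minimizing over $v_i\in[0,\underline F_i]$ proves part 2. ∎

## Appendix B: Proof of Theorem 2

Let $Q_h(t)$ be the content of queue $h$ after slot $t$, and let $Q_0(t)$ be the empty room in the battery. If $K=0$, omit the battery throughout.

*Feasibility.* Suppose $Q_h(t-1)\le V$ for all queues and $0\le Q_0(t-1)\le K$. The right side of (8) is nonnegative at $\pi=0$ and at most $W_{max}+V\le P_{peak}$ at $\pi=1$. Since $G_t$ is connected, (8) has a solution.

For $h>t$ we then have $Q_h(t)=\min[z_h,V\pi]\le V$. Also $Q_0(t)$ lies between $Q_0(t-1)$ and $K\pi$. Both bounds are thus preserved. Queue $h$ is emptied in slot $h$, so every deadline is met.

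*Cost.* Define $p_0=Q_0/K$, and $p_h=Q_h/V$ before slot $h$. In slot $h$ put $p_h=\pi$. At settlement, let all remaining prices equal the settlement price.

Divide the clairvoyant's service of each job equally among that job's queues. This defines $x_h^*$ and $Q_h^*$. For a queue, $p_h\le\pi$, with equality if $x_h>0$. For the battery, $p_0>\pi$ forces $x_0=R_{max}$, and $p_0<\pi$ forces $x_0=-D_{max}$. Therefore $(\pi-p_h)(x_h-x_h^*)\le0$ for every index, including $h=0$. It follows that

$$c_t(P)-c_t(P^*)\le\pi(P-P^*)\le\sum_hp_h(x_h-x_h^*).$$

Summing by parts, the excess cost is at most $\sum_h\sum_t(Q_h(t)-Q_h^*(t))\Delta p_h(t)$.

Since $p(p'-p)\le(p'^2-p^2)/2$, the sum $\sum_tQ_h\Delta p_h$ is at most $V/2$ for a queue and $K/2$ for the battery. At most $T+\delta_{max}$ queues are used.

Each price starts at zero and is nonnegative. Its total decrease is thus at most its total increase before the final step. For a queue, that increase is at most its total arrivals divided by $V$. For the battery, it is at most the total discharge divided by $K$, and the discharge is at most $A(T)$. Hence

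$$-\sum_h\sum_tQ_h^*\Delta p_h\le\Big(\frac{q^*}{V}+\frac kK\Big)W_{max}T,\qquad q^*=\max_{h\ge1,\ t}Q_h^*(t).$$

It remains to bound $q^*$. Fix $t<h$ and put $\ell=h-t$. A job that arrived in slot $r$ and contributes to $Q_h^*(t)$ satisfies

$$t-r+1\le\delta_j/\theta,\qquad \delta_j\ge\ell\ge\delta_j/2-\delta_j/\theta\ge\delta_j/4.$$

Such jobs come from at most $4\ell/\theta$ arrival slots. Each places a fraction at most $2/\delta_j\le2/\ell$ of its work in queue $h$. Thus $q^*\le8W_{max}/\theta$. Substituting the value of $V$ gives the stated bound.

*Tightness.* Apply part 2 of Corollary 1. A common deadline $\delta=\theta d$ with $d$ large gives a gap per slot of $\Omega(W_{max}/\sqrt\theta)$. If $k\ge W_{max}$, the choice $\delta=d=0$ gives $\Omega(kW_{max}/K)$. The larger of the two is at least half their sum. ∎

## Appendix C: Proof of Corollary 1

By Theorem 1, it suffices to estimate $\Gamma$.

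*Part 1.* Put $b=k+\lambda d$ and $v=K+\lambda\delta$. After an initial period, every complete frame has length $\lceil b/\lambda\rceil$, with $b_i=b$ and $V_i=v$. Since $\lambda\le b\le v$, the claim follows from (4).

*Part 2.* Write $w=W_{max}$ and $S=K+\sqrt{\beta w\delta}$. Then $\beta\le S$, because $k\le K$ and $dw\le\min[\beta,w\delta]$.

We have $b_l\le\beta$ for all $l$. For $l\ge2$, we also have $b_l\le A(t_l)-L(t_{l-1})\le A(t_l)-A(t_{l-2})$. Therefore

$$\sum_lb_l\le2wT,\qquad \sum_{l=j}^ib_l\le2\beta+2\big(A(t_{i-1})-A(t_{j-1})\big). \tag{9}$$

For the upper bound, first suppose $K>0$. Taking $v_i=K$ in Lemma 3 and using (4) gives $\Gamma\le K+\beta wT/K$.

Next suppose $\delta>0$, and let $v=\sqrt{\beta w\delta}$. Divide time into blocks of $\delta$ slots. Call a frame *warm* if it lies inside one block and that block has received at least $v$ work by the frame's first slot. Set $v_i=v$ for warm frames and $v_i=0$ otherwise. Then $v_i\le\underline F_i$.

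In Lemma 3, each block contributes at most:

- $v$ from increases of $v_i$;
- $2\beta+2v$ from its interior frames that are not warm, by (9);
- $\beta$ from a frame that crosses its end.

The warm frames contribute at most $\beta wT/v$ in total. If $\beta\le w\delta$, it follows that $\limsup\Gamma/T\le7\sqrt{\beta w/\delta}$. If $\beta>w\delta$, the same bound follows from $\Gamma\le2wT$. Combining the bounds for $K$ and $\delta$ gives $\limsup\Gamma/T\le8\beta w/S$.

For the lower bound, alternate $2\delta+1$ busy slots of workload $w$ with $\delta$ idle slots. At the end of each period, $F=K$. Given frame $i$, let $j\le i$ be the last frame that contains slot $0$ or the end of a period. Then $V_j\le K$, and frames $j+1,\dots,i$ lie within one period. By (3) and (9),

$$V_i^2+b_i^2\le K^2+\beta\big(3\beta+(4\delta+2)w\big)\le9S^2.$$

Hence $f_i(V_i)\ge b_i^2/(6S)$.

In the long run, at least a third of all slots are busy and have $F^*=\beta$. By (2), a frame contains at most $1+\beta/w\le2\beta/w$ busy slots. So at least $wT/(6\beta)-O(1)$ frames have $b_i=\beta$, and $\liminf\Gamma/T\ge\beta w/(36S)$.

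*Part 3.* Here every frame is a single slot, and

$$V(t)^2=\min_{0\le s\le t}\big[F(s)^2+\text{number of jobs in slots }s,\dots,t-1\big].$$

Let $U_j$ be the value of $V(t)$ in the arrival slot of job $j$. That job contributes $\Theta(1/(1+U_j))$ to $\Gamma$. The number of jobs is at most $T$, and it is $\Omega(T)$ with probability tending to one. It thus suffices to show $\mathbb E\{1/(1+U_j)\}=\Theta(\delta^{-\alpha/2})$ for all large $j$.

With probability bounded away from zero, one of the last $\lceil\delta^\alpha\rceil$ interarrival times exceeds $\delta$. During that interval $F$ reaches zero, so $U_j^2\le\lceil\delta^\alpha\rceil$. This proves the lower bound.

For the upper bound, let $v$ be an integer with $1\le v\le\delta^{\alpha/2}$. If $U_j<v$, then some slot $s$ has $F(s)<v$ and is followed by fewer than $v^2$ jobs before job $j$. Hence some $v$ consecutive interarrival times, within a fixed list of $3v^2$ consecutive ones, sum to more than $\delta$. Any such run lies in one of $3v$ fixed runs of length $2v$.

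For large $\delta$ we have $2v\,\mathbb E\{I\}\le\delta/2$. By truncation and Chebyshev's inequality, a given run of length $2v$ sums to more than $\delta$ with probability at most

$$2v\Pr[I>\delta]+\frac{8v}{\delta^2}\,\mathbb E\{I^2\mathbf 1\{I\le\delta\}\}=O(v\delta^{-\alpha}).$$

Thus $\Pr[U_j<v]=O(v^2\delta^{-\alpha})$. Summing over powers of two gives

$$\mathbb E\{1/(1+U_j)\}=O\Big(\delta^{-\alpha/2}+\sum_{v=2^l\le\delta^{\alpha/2}}v\delta^{-\alpha}\Big)=O(\delta^{-\alpha/2}).\qquad∎$$

## Appendix D: Proof of Corollary 2

Lemmas 1 and 2 hold for any frames and weights $b_i$. Let $\Gamma'$ be the sum (3) for one-slot frames with $b_i=b:=P_{peak}$. Define

$$g_t(p)=\min_{0\le P\le P_{peak}}\big[c_t(P)+p(W(t)-P)\big],\qquad \hat\phi=\max_{p\in[0,1]}\mathbb E\{g_1(p)\}.$$

For fixed $p$, any policy satisfies $c_t(P(t))\ge g_t(p)+p(Q(t-1)-Q(t))$. Every policy with bounded deficit therefore has time-average expected cost at least $\hat\phi$.

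The total cost of our algorithm equals $\sum_{t=1}^Tg_t(p(t))+\sum_{t=0}^TQ(t)\Delta p(t)$. The function $g_t$ is $b$-Lipschitz and independent of $p(t-1)$. Hence $\mathbb E\{g_t(p(t))\}\le\hat\phi+b\,\mathbb E\{\rho_t\}$. Lemma 2 and the last step in the proof of part 2 of Theorem 1 now bound the expected cost by $T\hat\phi+19\,\mathbb E\{\Gamma'\}$.

Slot $t$ contributes at most $\min[b,b^2/(2V(t))]$ to $\Gamma'$, and

$$V(t)^2=\min\Big[tb^2,\ \min_{1\le s\le t}\big(F(s)^2+(t-s)b^2\big)\Big].$$

For large $t$ we have $V(t)\ge K$, which gives a contribution of $O(b^2/K)$ when $K>0$.

When $\delta>0$, put $v=\lambda\delta/2$. For $s\ge\delta$, the Chernoff bound gives

$$\Pr[F(s)<v]\le e^{-\lambda\delta/(8W_{max})}\le e^{-v/(2b)}.$$

For large $t$, a union bound yields $\Pr[V(t)<v]\le(1+v^2/b^2)e^{-v/(2b)}=O(b/v)$. The expected contribution is thus also $O(b^2/v)$. The smaller of the two bounds is $O(b^2/(K+\lambda\delta))$. ∎
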